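# The Optimal Rate of Frame Quantization with Weight-Independent Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czaja and Na quantize a neural network by first-order Sigma-Delta ($\Sigma\Delta$) quantization with a finite unit-norm tight frame, whose $N$ elements are ordered without looking at the weights. For an arbitrary frame in $\mathbb R^d$, their error bound decays like $N^{-1/d}$. We show that a different ordering gives the rate $N^{-1/2-1/(d-1)}$ for every such frame. For alphabets with at least $C\sqrt d$ levels, we construct frames on which no ordering does better. The bounds match up to absolute constants in mean square for $d\ge4$, and up to logarithms in the worst case for $d\ge5$. For smaller alphabets, including one bit, the optimal exponent lies between $\frac12+\frac1{d-1}$ and $\frac12+\frac1{d-2}$.

**Keywords:** Neural Network Quantization, Sigma-Delta Quantization, Finite Frames, Random Walks, Lower Bounds

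## 1 Introduction

First-order *$\Sigma\Delta$ quantization* rounds the frame coefficients of a vector one at a time and passes each rounding error to the next coefficient. Its accuracy therefore depends on the order of the frame. Benedetto, Powell and Yılmaz [2] bounded the error by the *frame variation*, the length of the polygonal path through the frame vectors. Wang [14] and Benedetto, Oktay and Tangboondouangjit [1] then used short traveling salesman paths. They showed that every *finite unit-norm tight frame* (FUNTF) with $N$ elements in $\mathbb R^d$ has an ordering for which
$$\|x-\bar x\|\le 2\delta d\sqrt{d+3}\,N^{-1/d},\tag{1}$$
where $\delta$ is the step size.

Czaja and Na [7] built a post-training quantization method on (1). They order the frame once and use that order for every column of a weight matrix. Their network estimates inherit the factor $N^{-1/d}$, which exceeds $0.97$ when $d=256$ and $N=512$.

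Faster rates are known under other hypotheses. Harmonic frames, and other frames sampled from smooth paths, give $1/N$ [2, 4]. Higher-order schemes and alternative duals do better for structured or random frames; see the survey [6]. For the original scheme and an arbitrary FUNTF, we know of no earlier guarantee for a fixed ordering that goes beyond the frame variation. Square-root cancellation along the path is predicted by the white noise model customary in mean square analysis (cf. [14]), but that model assumes that the states of the quantizer are uncorrelated.

We determine how far (1) can be improved when the ordering, as in [7], does not depend on the weights. There are three parts.

1. In Sections 3 and 4 we order an arbitrary FUNTF by the first visits of a random walk. Every input then has root mean square error at most $C\delta d\,N^{-1/2-1/(d-1)}$, with no statistical hypothesis. For $d\ge5$, a single ordering achieves this rate for all inputs at once, up to logarithms.
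2. In Section 5 we construct FUNTFs on which every ordering has error at least $c\delta d\,N^{-1/2-1/(d-1)}$, provided the alphabet has $C\sqrt d$ levels or more. For all alphabets, including one bit, we obtain the exponent with $d-2$ in place of $d-1$.
3. In Section 6 we transfer the upper bound and the sharp lower bound to feed-forward and residual networks.

## 2 Preliminaries

The letters $C,c$ denote positive constants, absolute unless stated otherwise. Throughout, $d\ge4$ and
$$\nu=\frac1{d-1},\qquad \gamma=\frac12-\nu\ge\frac16 .$$

Unit vectors $e_1,\dots,e_N\in\mathbb R^d$ form a FUNTF if $\sum_i e_ie_i^T=\frac NdI$. Fix $K\in\mathbb N$ and $\delta>0$. Let $Q$ round to the nearest point of $\{\pm\frac12\delta,\dots,\pm(K-\frac12)\delta\}$, with ties broken upward. Call $x$ *admissible* if $\|x\|\le(K-\frac12)\delta$. Given a permutation $p$, the scheme starts from $u_0=0$ and computes
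$$q_n=Q(u_{n-1}+\langle x,e_{p(n)}\rangle),\qquad u_n=u_{n-1}+\langle x,e_{p(n)}\rangle-q_n,\qquad \bar x=\frac dN\sum_{n=1}^Nq_ne_{p(n)}.$$
By scaling, we take $\delta=1$ in the proofs of Sections 2–5.

Let $\psi(t)=t-\lfloor t+\frac12\rfloor$ and $S_n=\{p(1),\dots,p(n)\}$. For admissible $x$, induction gives $u_n\in[-\frac12,\frac12)$. Since each $q_n$ lies in $\mathbb Z+\frac12$, it follows that $u_n=u_x(S_n)$, where
$$u_x(S)=\psi\Big(\sum_{i\in S}\langle x,e_i\rangle+\frac{|S|}2\Big).$$
Thus the state depends only on the *set* of coefficients processed so far.

For any set function $u$ and any list $p$ of distinct indices, put
$$D(u,p)=\sum_n\big(u(S_n)-u(S_{n-1})\big)e_{p(n)}.$$
With the convention $e_{p(N+1)}=0$, we have
$$x-\bar x=\frac dN D(u_x,p)=\frac dN\sum_{n=1}^Nu_x(S_n)\,(e_{p(n)}-e_{p(n+1)}).\tag{2}$$
The synthesis operator has norm $\sqrt{N/d}$, so $\|x-\bar x\|\le\delta\sqrt d$ for every ordering.

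We use two published results.

**Freedman's inequality [9].** Let $\xi_k$ be real martingale differences with $|\xi_k|\le b$, and let $V$ be the sum of their conditional variances. Then
$$\mathbb P\Big(\Big|\sum_k\xi_k\Big|\ge r,\ V\le v\Big)\le2\exp\Big(-\frac{r^2}{2v+2br}\Big).$$

**Existence of designs [13].** Unit vectors $y_1,\dots,y_m\in\mathbb R^{d-1}$ form a *2-design* if $\sum y_i=0$ and $\sum y_iy_i^T=\frac m{d-1}I$. The regular simplex is one with $m=d$, and 2-designs exist for every $m\ge d+2$.

## 3 Ordering a Frame by a Random Walk

If the sequence $e_{p(n)}$ were a martingale, the last sum in (2) would show square-root cancellation. A sphere carries no nonconstant martingale, so we look for a walk with very small drift that still reaches new vectors quickly. In the next three lemmas, $e_1,\dots,e_n$ are arbitrary unit vectors in $\mathbb R^d$ and $n\ge2$.

**Lemma 3.1.** *For each integer $1\le s\le n$ there is a symmetric stochastic matrix $P$, with entries at most $1/s$, such that*
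$$\sum_i\Big\|\sum_jP_{ij}(e_j-e_i)\Big\|\le Cs(n/s)^{2\gamma}.$$

*Proof.* The left side is the maximum of $\sum_{i,j}P_{ij}\langle y_i,e_j-e_i\rangle$ over $\|y_i\|\le1$. By the minimax theorem, it suffices to find a suitable $P$ for each fixed family $(y_i)$.

We pass to an outer sphere, a device from polytope approximation [5]. Choose $\lambda_i\ge1$ so that $z_i=\lambda_ie_i-y_i$ has norm $2$. Since $\langle e_i,e_j-e_i\rangle=-\frac12\|e_i-e_j\|^2$,
$$\langle y_i,e_j-e_i\rangle+\langle y_j,e_i-e_j\rangle\le\langle z_i-z_j,e_i-e_j\rangle-\|e_i-e_j\|^2\le\tfrac14\|z_i-z_j\|^2.\tag{3}$$

For $r\le1$, comparison with the volume of a spherical shell shows that $2d(1+2/r)^{d-1}\le(6/r)^{d-1}$ balls of radius $r$ cover the unit sphere. Hence any $m\ge s$ of the points $z_i$ include $s$ points of diameter at most $24(s/m)^\nu$. Remove such groups until fewer than $2s$ points remain, and let these form the last group. The $k$-th group from the end has diameter at most $24k^{-\nu}$.

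Set $P_{ij}=1/|G|$ if $i,j$ lie in the same group $G$, and $P_{ij}=0$ otherwise. By (3), the bilinear form is at most $Cs\sum_{k\le n/s}k^{-2\nu}\le Cs(n/s)^{2\gamma}$. ∎

We now combine all scales. The argument is the usual passage from isoperimetry to bounded effective resistance (cf. [3]).

**Lemma 3.2.** *There are weights $c_{ij}=c_{ji}\ge0$, with row sums at most $C$, such that the vectors $b_i=\sum_jc_{ij}(e_j-e_i)$ satisfy $\sum_i\|b_i\|\le Cn^{2\gamma}$, and*
$$(\max g-\min g)^2\le\sum_{i<j}c_{ij}(g_i-g_j)^2\qquad\text{for all } g\in\mathbb R^n.\tag{4}$$

*Proof.* Let $s$ run through $1,2,4,\dots,s^*$, where $n/4<s^*\le n/2$. Let $P^s$ be given by Lemma 3.1 with parameter $\min(4s,n)$, and put
$$c_{ij}=90\sum_ss^{\gamma-1}P^s_{ij}.$$
Since $\sum_ss^{\gamma-1}\le\sum_ss^{-\gamma}<10$, the bounds on the row sums and on $\sum\|b_i\|$ follow.

For (4), relabel so that $g_1\ge\dots\ge g_n$, and let $\mathcal E_s=\sum_{i<j}P^s_{ij}(g_i-g_j)^2$. If $s<s^*$, each row $i\le s$ of $P^s$ has mass at least $\frac12$ on the columns $j>2s$. Therefore $g_s-g_{2s}\le\sqrt{2\mathcal E_s/s}$. The same bound holds for $g_{n+1-2s}-g_{n+1-s}$. All entries of $P^{s^*}$ equal $1/n$, so $g_{s^*}-g_{n+1-s^*}\le2\sqrt{\mathcal E_{s^*}/s^*}$. Adding these bounds and using Cauchy–Schwarz,
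$$(g_1-g_n)^2\le9\Big(\sum_s\sqrt{\mathcal E_s/s}\Big)^2\le9\sum_ss^{-\gamma}\sum_ss^{\gamma-1}\mathcal E_s .$$
This gives (4). ∎

Define
$$\kappa_i=\|b_i\|+n^{-2\nu},\quad\kappa=\sum_i\kappa_i,\quad\pi_i=\kappa_i+\sum_jc_{ij},\quad T=\lceil8\kappa\rceil,\quad H=C_1n^\nu,$$
where $C_1\ge2$ is fixed below. Then $1\le\kappa\le T\le Cn^{2\gamma}$ and $\pi_i\le C$.

An *excursion* $\omega=(i_1,\dots,i_\tau)$ starts at $i$ with probability $\kappa_i/\kappa$. From $i$ it moves to $j$ with probability $c_{ij}/\pi_i$, and it ends with probability $\kappa_i/\pi_i$. Its path in $\mathbb R^d$ is
$$X_0=\frac1\kappa\sum_i\kappa_ie_i,\qquad X_t=e_{i_t}\ \ (1\le t\le\tau),\qquad X_{\tau+1}=e_{i_\tau}-\frac{b_{i_\tau}}{\kappa_{i_\tau}}.$$
We also *truncate*: as soon as the Euclidean length of $X_0,\dots,X_t$ exceeds $H$ at an index $i_t$, we put $\tau=t$ and $X_{\tau+1}=X_\tau$. Write $Y=X_{\tau+1}$.

The final jump cancels the drift, because $\sum_jc_{ij}(e_j-e_i)-\kappa_i\cdot b_i/\kappa_i=0$. So, with or without truncation, $(X_t)$ is a martingale in the ball of radius $2$. In particular,
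$$\mathbb EY=X_0,\qquad \mathbb E\sum_t\|X_{t+1}-X_t\|^2=\mathbb E\|Y-X_0\|^2\le4.\tag{5}$$
The truncated path has length at most $2H$.

**Lemma 3.3.** *If $C_1$ is a large enough absolute constant, then $T$ independent excursions visit at least $n/2$ indices with probability at least $3/4$.*

*Proof.* First ignore truncation. Fix an index $a$, and let $g_i$ be the probability that the walk from $i$ visits $a$. Then $g_a=1$, and the quantity $r_i=\kappa_ig_i+\sum_jc_{ij}(g_i-g_j)$ vanishes for $i\ne a$. Hence $\sum_ir_i=\sum_ig_ir_i$, which reads
$$\sum_i\kappa_ig_i=\sum_i\kappa_ig_i^2+\sum_{i<j}c_{ij}(g_i-g_j)^2.$$
By (4) and $\kappa\ge1$, the right side is at least $(\min g)^2+(1-\min g)^2\ge\frac12$. So one excursion visits $a$ with probability at least $1/(2\kappa)$. The expected number of indices missed by all $T$ excursions is at most $e^{-4}n$.

The walk ends with probability at least $cn^{-2\nu}$ at each step, so its expected duration from any index is at most $Cn^{2\nu}$. By (5) and Cauchy–Schwarz, its expected Euclidean length is at most $Cn^\nu$. Truncation therefore has probability at most $C/C_1$. It removes at most $T(C/C_1)Cn^{2\nu}\le Cn/C_1$ visits in expectation.

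For large $C_1$ the expected number of missed indices is at most $n/8$. Markov's inequality finishes the proof. ∎

**Algorithm 1 (Random Walk Ordering).** Start with an empty list. While $n\ge2$ indices of the frame are unlisted, perform the following *round*.

1. Form the weights of Lemma 3.2 for the unlisted vectors. Each matrix in Lemma 3.1 is the solution of a convex program.
2. Sample $T$ independent excursions. Resample the whole batch until it visits at least $n/2$ indices.
3. Append the visited indices to the list in the order of their first visits.

If one index remains, append it. Output the list as the permutation $p$.

This replaces the choice of permutation in [7]. The quantizer, the stored data and the reconstruction are unchanged.

## 4 Error Estimates

Consider one round. Let $\omega_1,\dots,\omega_T$ be independent excursions with endpoints $Y_1,\dots,Y_T$. Let $U_k$ be the set visited by the first $k$ of them, and let $p'$ be the list of first visits. For a set function $u$ with $|u|\le1$, define
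$$Z(U,\omega)=\sum_{t=0}^\tau u(U\cup\{i_1,\dots,i_t\})\,(X_{t+1}-X_t).$$
For fixed $U$ this is a martingale transform. By (5),
$$\mathbb EZ(U,\omega)=0,\qquad\mathbb E\|Z(U,\omega)\|^2\le4,\qquad\|Z(U,\omega)\|\le2H.\tag{6}$$
A repeated visit does not change the visited set, so $D(u,p')$ can be written as a sum over all visits. Summation by parts in each excursion gives
$$D(u,p')=\big(u(U_T)-u(\emptyset)\big)X_0-\sum_{k=1}^TZ(U_{k-1},\omega_k)+\sum_{k=1}^Tu(U_k)(Y_k-X_0).\tag{7}$$
We read the first sum forward in time and the second backward, in the spirit of Lyons and Zheng [12].

### 4.1 Mean Square Error

**Theorem 4.1.** *Let $F$ be any FUNTF for $\mathbb R^d$ with $N$ elements, and let $p$ be produced by Algorithm 1. For all $K\ge1$, $\delta>0$ and admissible $x$,*
$$\big(\mathbb E\|x-\bar x\|^2\big)^{1/2}\le C\delta d\,N^{-\frac12-\frac1{d-1}}.$$

*Proof.* We bound (7) in $L^2$. By (6), the first sum has orthogonal terms and norm at most $2\sqrt T$.

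For the second sum, let $\mathcal G_k$ be generated by the multiset $\{\omega_1,\dots,\omega_k\}$ and the sequence $\omega_{k+1},\dots,\omega_T$. These $\sigma$-fields decrease with $k$, and $U_k$ is $\mathcal G_k$-measurable. By exchangeability,
$$\mathbb E[Y_k\mid\mathcal G_k]=\bar Y_k:=\frac1k\sum_{j\le k}Y_j.$$
The vectors $u(U_k)(Y_k-\bar Y_k)$ are thus backward martingale differences bounded by $4$. Their sum has norm at most $4\sqrt T$. By (5), the remainder has norm at most
$$\sum_{k\le T}\big(\mathbb E\|\bar Y_k-X_0\|^2\big)^{1/2}\le\sum_{k\le T}\frac2{\sqrt k}\le4\sqrt T.$$
Hence $\mathbb E\|D(u,p')\|^2\le Cn^{2\gamma}$. By Lemma 3.3, resampling increases this by a factor of at most $4/3$.

Apply this to each round, conditionally on the set $S_0$ already listed, with $u(S)=u_x(S_0\cup S)$. After $r$ rounds at most $2^{-r}N$ indices remain. Minkowski's inequality gives
$$\big(\mathbb E\|D(u_x,p)\|^2\big)^{1/2}\le2+C\sum_{r\ge0}(2^{-r}N)^\gamma\le CN^\gamma .$$
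Now use (2). ∎

### 4.2 Worst-Case Error

A net of inputs does not give a uniform bound, because $u_x$ is discontinuous in $x$. We use instead the sample compression idea of Littlestone and Warmuth [11].

**Theorem 4.2.** *Let $\Lambda=\log(2KN)$. Every FUNTF for $\mathbb R^d$ with $N$ elements has a permutation such that, for all admissible $x$,*
$$\|x-\bar x\|\le C_d\,\delta\big(N^{-\frac12-\nu}\Lambda^{1/2}+N^{-1+\nu}\Lambda^2\big).$$
*For $d\ge5$ the right side is at most $2C_d\,\delta N^{-\frac12-\frac1{d-1}}\Lambda^2$.*

*Proof.* Constants in this proof may depend on $d$. Consider one round, with $S_0$ already listed. Write $u_x(S)$ for $u_x(S_0\cup S)$, and $Z_x$ for the corresponding transform. Let $B=[-K,K]^d$. We show that, with probability at least $\frac12$,
$$\sup_{x\in B}\|D(u_x,p')\|\le C\big(\sqrt{T\Lambda}+H\Lambda^2\big).\tag{8}$$
By Lemma 3.3, some batch then satisfies (8) and visits half the indices. Summing the geometric series over the rounds proves the theorem.

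*Step 1: Compression.* We have $u_x(S)=\theta_x(S)-\lfloor\theta_x(S)\rfloor-\frac12$, where $\theta_x(S)$ is affine and $N$-Lipschitz in $x$, and is bounded by $CKN$ on $B$. Divide $B$ into closed grid cubes of side $N^{-3}$.

Only finitely many patterns $(\lfloor\theta_x(S)\rfloor)_S$ occur in $B$. So there is a deterministic $\eta>0$ such that, for every $x$ in a grid cube, the system
$$\lfloor\theta_x(S)\rfloor\le\theta_{x'}(S)\le\lfloor\theta_x(S)\rfloor+1-\eta\qquad(\text{all }S)$$
has a solution $x'$ in that cube. Given a family $\mathcal S$ of sets, keep only the inequalities with $S\in\mathcal S$. Together with the cube they define a nonempty polytope. Any vertex $x'$ of it satisfies
$$|u_x(S)-u_{x'}(S)|\le\sqrt d\,N^{-2}\qquad(S\in\mathcal S).\tag{9}$$
The vertex is the unique solution of $d$ equations. Each equation either fixes a coordinate at a grid value, or fixes some $\theta_{x'}(S)$ at a value in $\mathbb Z\cup(\mathbb Z-\eta)$.

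Let $\omega[r]$ be the set of the first $r$ distinct indices of $\omega$, or all of them if there are fewer. Our families will be indexed by pairs $(j,r)$ with $j\le T$ and $0\le r\le n$. A *label* is a list of $d$ equations as above, in which sets are referred to only by their pairs $(j,r)$. There are at most $e^{C\Lambda}$ labels, and each *names* at most $d$ excursions $\omega_j$.

Each label defines a random point $x'$: the solution of its equations if that is unique and lies in $B$, and $0$ otherwise. Every $x\in B$ satisfies (9) for some label. Since $TH\le CN$, replacing $x$ by $x'$ affects only the constants in the bounds below.

*Step 2: A frozen past.* Let $\Omega$ be the event that, for all $0\le k<m\le T$ and all $x\in B$,
$$\Big\|\sum_{k<j\le m}Z_x(U_k,\omega_j)\Big\|\le C\big(\sqrt{(m-k)\Lambda}+H\Lambda\big),$$
$$\sum_{k<j\le m}\|Z_x(U_k,\omega_j)\|^2\le C(m-k+H^2\Lambda),\qquad\Big\|\sum_{k<j\le m}(Y_j-X_0)\Big\|\le C\sqrt{(m-k)\Lambda}.$$
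We claim that $\mathbb P(\Omega)\ge\frac34$ for large $C$.

Fix $k,m$ and a label for the family $\{U_k\cup\omega_j[r]:k<j\le m\}$. Condition on $\omega_1,\dots,\omega_k$ and on the named excursions. This fixes $x'$. The named terms have norm at most $2H$ each. The other terms are independent and obey (6).

Apply Freedman's inequality to their coordinates and to their centered squared norms. For any constant $A$, a large $C$ makes the first two bounds hold at $x'$ outside probability $e^{-A\Lambda}$. The third bound follows in the same way from (5). A union bound over $k$, $m$ and the labels proves the claim.

*Step 3: The true past.* Now fix a label for the family $\{U_{j-1}\cup\omega_j[r]:1\le j\le T\}$, and take $u=u_{x'}$ in (7). The named excursions contribute at most $CH$. The other values of $k$ form at most $d+1$ intervals. Let $(a,m]$ be one of them.

Condition on the excursions outside $(a,m]$ and on the multiset of those inside. This determines every set in the label, and hence $x'$. The order inside the interval remains uniformly random.

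Reveal this order forward. The conditional mean of $Z_{x'}(U_k,\omega_{k+1})$ is the average of $Z_{x'}(U_k,\omega_j)$ over $k<j\le m$, and likewise for its second moment. On $\Omega$, the norms of the conditional means sum to at most $C(\sqrt{T\Lambda}+H\Lambda^2)$. The conditional second moments sum to at most $C(T+H^2\Lambda^2)$. By Freedman's inequality, outside a subset of $\Omega$ of probability $e^{-A\Lambda}$,
$$\Big\|\sum_{a<k\le m}Z_{x'}(U_{k-1},\omega_k)\Big\|\le C_A\big(\sqrt{T\Lambda}+H\Lambda^2\big).$$

Next reveal the order backward, so that $U_k$ is known before $\omega_k$. The conditional mean of $u_{x'}(U_k)(Y_k-X_0)$ has norm at most $\|\frac1{k-a}\sum_{a<j\le k}(Y_j-X_0)\|$. On $\Omega$ this is at most $C\sqrt{\Lambda/(k-a)}$. The terms are bounded by $3$, so their sum has norm at most $C_A\sqrt{T\Lambda}$, with an exceptional set of the same size.

A union bound over labels and intervals gives (8). ∎

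## 5 Lower Bounds

Let $\mathbf a=(1,0,\dots,0)^T$, and let $\Pi:\mathbb R^d\to\mathbb R^{d-1}$ delete the first coordinate. Our frames have positive first coordinates of comparable size. In any order, their partial sums then advance steadily in the direction $\mathbf a$. For inputs parallel to $\mathbf a$, formula (2) becomes a sum of sawtooth functions with separated frequencies.

### 5.1 The Sharp Bound

Higher harmonics of one sawtooth can cancel the first harmonic of another. We remove most of them by Möbius inversion, as in Davenport's identities [8], and control the rest in a weighted $\ell^1$ norm.

**Lemma 5.1.** *There is an absolute constant $R$ with the following property. If $\lambda_0=0$ and $1\le\lambda_n-\lambda_{n-1}\le2$, then for any vectors $v_n$ the function $G(t)=\sum_{n=1}^N\psi(\lambda_nt+\frac n2)\,v_n$ satisfies*
$$\Big(\int_{-R}^R\|G(t)\|^2dt\Big)^{1/2}\ge\frac c{\sqrt N}\sum_{n=1}^N\|v_n\|.$$

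*Proof.* Put $\epsilon_n=(-1)^{n+1}$. Locally in $L^2$,
$$-\pi\,\psi(\lambda_nt+\tfrac n2)=\sum_{k\ge1}\frac{\epsilon_n^k}k\sin(2\pi k\lambda_nt).$$
Since $(1-2^{-5/4})^{-1}<1.73$, we can fix a product $M$ of distinct odd primes with $\sum_{(k,M)=1}k^{-5/4}\le1.8$. Let $\mu$ be the Möbius function. Because $\epsilon_n^{k/j}=\epsilon_n^k$ for odd $j\mid k$,
$$\tilde G(t):=-\pi\sum_{j\mid M}\frac{\mu(j)}jG(jt)=\sum_nv_n\sum_{(k,M)=1}\frac{\epsilon_n^k}k\sin(2\pi k\lambda_nt).$$

Let $w(t)=\rho^{-1}(1-|t|/\rho)_+$. Its Fourier transform satisfies $\hat w(0)=1$ and $0\le\hat w(\xi)\le\min(1,(\rho\xi)^{-2})$. For a large absolute constant $\rho$ and all $\xi\ge1$,
$$\sum_m\lambda_m^{-1/4}\big(\hat w(\xi-\lambda_m)+\hat w(\xi+\lambda_m)\big)\le1.05\,\xi^{-1/4}.\tag{10}$$
To see this, multiply by $\xi^{1/4}$. The numbers $s=\xi\mp\lambda_m$ are $1$-separated, and $(\xi/\lambda_m)^{1/4}\le1+|s|^{1/4}$. At most one has $|s|<\frac12$, and it contributes at most $1+\rho^{-1/4}$. The others contribute $O(\rho^{-2})$.

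Now set
$$h_m=2\int\tilde G(t)\sin(2\pi\lambda_mt)\,w(t)\,dt=\sum_n\sum_{(k,M)=1}\frac{\epsilon_n^k}k\big(\hat w(k\lambda_n-\lambda_m)-\hat w(k\lambda_n+\lambda_m)\big)v_n .$$
Separating the term $\epsilon_m\hat w(0)v_m$ gives
$$\|h_m\|\ge2\|v_m\|-\sum_n\sum_{(k,M)=1}\frac{\|v_n\|}k\big(\hat w(k\lambda_n-\lambda_m)+\hat w(k\lambda_n+\lambda_m)\big).$$
Multiply by $\lambda_m^{-1/4}$, sum over $m$, and apply (10) with $\xi=k\lambda_n$. We obtain
$$\sum_m\lambda_m^{-1/4}\|h_m\|\ge(2-1.05\cdot1.8)\sum_n\lambda_n^{-1/4}\|v_n\|\ge0.1\,(2N)^{-1/4}\sum_n\|v_n\|.$$

Since $\lambda_m\ge m$, the left side is at most $CN^{1/4}(\sum_m\|h_m\|^2)^{1/2}$. The Gram matrix of the functions $\sin(2\pi\lambda_mt)$ in $L^2(w)$ has bounded absolute row sums. Hence
$$\sum_m\|h_m\|^2\le C\int\|\tilde G\|^2w\le C\int_{-M\rho}^{M\rho}\|G\|^2 .$$
Take $R=M\rho$. ∎

**Lemma 5.2.** *For $N\ge8d$ there is a FUNTF for $\mathbb R^d$ with $N$ elements, all with first coordinate in $[1/\sqrt{2d},\,2/\sqrt{2d}]$, such that every permutation satisfies*
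$$\sum_{n=1}^N\|\Pi e_{p(n)}-\Pi e_{p(n+1)}\|\ge\tfrac1{24}N^{1-\nu}.$$

*Proof.* A *block of height $a$* is the family $(a,\sqrt{1-a^2}\,y)$, where $y$ runs through a 2-design. A block of size $m$ has frame operator $\operatorname{diag}\big(ma^2,\frac{m(1-a^2)}{d-1}I\big)$. So a union of blocks is a FUNTF whenever the mean of $a^2$ over its vectors is $1/d$.

Take $\lfloor(N-d-2)/(2d)\rfloor$ pairs of blocks. Each pair has heights $\sqrt{(1\pm t)/d}$, with $t$ uniform in $[0,\frac12]$, and uses a uniformly rotated regular simplex. All these choices are independent. At least $d+2$ vectors remain, and we put them in one block of height $1/\sqrt d$. This gives a FUNTF with first coordinates in the stated range.

The blocks with the plus sign contain at least $N/4$ vectors. Let $z$ be the image of one of them under $\Pi$. Its direction is uniform, and $r=\|z\|$ has density $4dr$ on an interval where $r^2\ge1-\frac3{2d}$. If $V$ is the volume of the unit ball of $\mathbb R^{d-1}$, the density of $z$ is at most
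$$\frac{4d}{(d-1)V}\Big(1-\frac3{2d}\Big)^{-(d-3)/2}\le\frac{16e^{3/4}}{3V}<\frac{12}V.$$

Let $h=\frac13N^{-\nu}$. Images from the same block are more than $h$ apart. The probability that an image from another plus block lies within $h$ of $z$ is at most $12Nh^{d-1}<\frac12$. Hence some realization has at least $N/8$ images that are $h$-separated from each other and from $0$. Any path through them that ends at $0$ has length at least $Nh/8$. ∎

**Theorem 5.3.** *There is an absolute constant $C_0$ such that the following holds for the frame of Lemma 5.2. Let $K\ge C_0\sqrt d$, and let $x=t\delta\sqrt{2d}\,\mathbf a$ with $t$ uniform in $[-R,R]$. Then $x$ is admissible and, for every permutation,*
$$\big(\mathbb E_t\|x-\bar x\|^2\big)^{1/2}\ge\big(\mathbb E_t\|\Pi\bar x\|^2\big)^{1/2}\ge c\,\delta d\,N^{-\frac12-\frac1{d-1}}.$$

*Proof.* Admissibility holds for large $C_0$. Put $\lambda_n=\sqrt{2d}\sum_{k\le n}\langle\mathbf a,e_{p(k)}\rangle$ and $v_n=\Pi e_{p(n)}-\Pi e_{p(n+1)}$. By (2), $-\Pi\bar x=\frac dNG(t)$. Apply Lemmas 5.1 and 5.2. ∎

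### 5.2 1-Bit Quantization

For small $K$ the admissible segment is too short for Lemma 5.1. We show that, even on a short interval, cancellation is confined to a subspace of small dimension. The proof averages over primes, as in Kátai's orthogonality criterion [10].

**Lemma 5.4.** *Fix an interval $I$ with $0<|I|<1$ and $0<\varepsilon<\frac13$. There is $c=c(I,\varepsilon)>0$ such that, for all large $N$, some subspace $V\subset\mathbb R^N$ of dimension at most $3\varepsilon N$ satisfies*
$$\int_I\Big|\sum_{n=1}^N(z_n-z_{n+1})\psi(nt)\Big|^2dt\ge c\operatorname{dist}(z,V)^2\qquad(z\in\mathbb R^N,\ z_{N+1}=0).$$

*Proof.* Constants may depend on $I$ and $\varepsilon$. It suffices to bound the form below by $c\|z\|^2$ on a subspace of $\mathbb C^N$ of codimension at most $3\varepsilon N$. Then the eigenvectors with eigenvalue below $c$ span a suitable $V$.

Put $v_n=z_n-z_{n+1}$. Require $z_n=0$ at multiples of $\lceil1/\varepsilon\rceil$, so that $\|z\|\le C\|v\|$. Also require $v_n=0$ for $n\le\varepsilon N$. These are at most $2\varepsilon N$ conditions.

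Fix a smooth $w$ supported in $I$ with $\int w=1$. For a fixed odd prime $\ell$ and $m,n\in(\varepsilon N,N]$, let
$$A^\ell_{mn}=2\pi i\ell\int\psi(nt)e^{-2\pi i\ell mt}w(t)\,dt=\sum_{k\ne0}(-1)^{k+1}\frac\ell k\,\hat w(\ell m-kn).$$
As $N\to\infty$, the terms with $|\ell m-kn|>\sqrt N$ form a matrix of Frobenius norm $o(1)$. Each entry has at most one other term. For that term, $|k/\ell-m/n|\le1/(\varepsilon\sqrt N)$, and so $\varepsilon/2\le k/\ell\le2/\varepsilon$. Split these terms into three matrices.

- The terms with $\ell\mid k$ and $\ell m=kn$ give $B_{mn}=(-1)^{m/n+1}\frac nm\mathbf 1_{n\mid m}$, which does not depend on $\ell$. The matrix $B-\mathrm{Id}$ has bounded norm and is nilpotent of bounded order. Thus $\|B^{-1}\|\le C_2$.
- The other terms with $\ell\mid k$ have squared Frobenius norm at most $CN\sum_{j\neq0}|\hat w(\ell j)|^2\le CN/\ell$.
- The terms with $\ell\nmid k$ have squared Frobenius norm at most $CN$. Indeed, there are at most $2\ell/\varepsilon$ values of $k$, and each equation $\ell m-kn=j$ has at most $N/\ell+1$ solutions $(m,n)$.

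For two distinct primes the third matrices have disjoint supports when $N$ is large, because $k/\ell\ne k'/\ell'$. Let $A$ be the average of $A^\ell$ over $M$ fixed odd primes exceeding $M$. For large $N$ we get $\|A-B\|_F^2\le CN/M$, with $C$ independent of $M$.

Choose $M$ so large that $A-B$ has at most $\varepsilon N$ singular values above $1/(2C_2)$. After at most $\varepsilon N$ further conditions, $\|Av\|\ge\|v\|/(2C_2)$. Finally, Bessel's inequality gives $\|Av\|^2\le C_M\int_I|\sum_nv_n\psi(nt)|^2dt$. ∎

**Theorem 5.5.** *Let $\eta>0$ and $N\ge N_0(d,\eta)$. There is a FUNTF for $\mathbb R^d$ with $N$ elements such that, for every $K\ge1$ and every permutation, the input $x=t\delta\mathbf a$ with $t$ uniform in $[-\frac12,\frac12]$ satisfies*
$$\big(\mathbb E_t\|x-\bar x\|^2\big)^{1/2}\ge\delta N^{-\frac12-\frac1{d-2}-\eta}.$$

*Proof.* Constants may depend on $d$ and $\eta$. We use a single block of height $1/\sqrt d$ over a 2-design $y_1,\dots,y_N$. Then $u_n=\psi\big(n(\frac12+t/\sqrt d)\big)$ for every ordering.

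Let $V$ be given by Lemma 5.4 for the interval of length $1/\sqrt d$ centered at $\frac12$, and put $\rho=N^{-1/(d-2)-\eta/2}$. Apply that lemma to each coordinate of $\Pi\bar x$ in (2). It then suffices to find a design such that, for every $p$,
$$\operatorname{dist}\big((y_{p(n)})_{n\le N},V^{d-1}\big)\ge\rho\sqrt N.\tag{11}$$

Choose $m=\lceil(1-\varepsilon)N\rceil$ of the $y_i$ independently and uniformly on the sphere. The ball of radius $\sqrt N$ in $V^{d-1}$ has a $\rho\sqrt N$-net of size at most $(3/\rho)^{3\varepsilon dN}$. Suppose (11) fails for some $p$ and some choice of the remaining unit vectors. Then a net point $\zeta$ satisfies
$$\sum_{i\le m}\|y_i-\zeta_{p^{-1}(i)}\|^2\le4\rho^2N .$$
For any fixed $z$ we have $\mathbb E\exp(-\|y_i-z\|^2/\rho^2)\le C\rho^{d-2}$. By Markov's inequality and a union bound, the probability of such a failure is at most
$$N!\,(3/\rho)^{3\varepsilon dN}e^{4N}(C\rho^{d-2})^m.$$
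This tends to zero once $\varepsilon$ is small in terms of $d$ and $\eta$.

It remains to complete the $m$ points to a design. Let $\Phi(y)=(y,\,yy^T-\frac1{d-1}I)$, with values in the product of $\mathbb R^{d-1}$ and the traceless symmetric matrices. Designs are the families with $\sum\Phi(y_i)=0$.

Every nonzero linear functional of $\Phi$ is nonconstant on the sphere. Hence the images of the differential of $\Phi$ at finitely many points span the target space. Include these points in a fixed design $\mathcal Y$, a union of rotated simplices. By the implicit function theorem, perturbations of $\mathcal Y$ realize every sufficiently small value of $\sum\Phi$.

With probability tending to one, $\|\sum_{i\le m}\Phi(y_i)\|\le N^{2/3}$. This sum can then be cancelled by $\lfloor(N-m-d-2)/|\mathcal Y|\rfloor$ copies of a perturbation of $\mathcal Y$. Fill the remaining places, at least $d+2$ in number, with a 2-design. ∎

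We now state the results as minimax rates. With $F$ ranging over $N$-element FUNTFs for $\mathbb R^d$ and $x$ over admissible vectors, put
$$\mathcal M=\sup_F\ \inf_{\text{random }p}\ \sup_x\big(\mathbb E_p\|x-\bar x\|^2\big)^{1/2},\qquad\mathcal W=\sup_F\ \min_p\ \sup_x\|x-\bar x\|.$$

**Corollary 5.6.** *If $d\ge4$, $N\ge8d$ and $K\ge C_0\sqrt d$, then*
$$c\,\delta d\,N^{-\frac12-\frac1{d-1}}\le\mathcal M\le C\delta d\,N^{-\frac12-\frac1{d-1}}.$$
*For fixed $d\ge5$ and $K\ge C_0\sqrt d$, we have $\mathcal W=\delta N^{-\frac12-\frac1{d-1}+o(1)}$. For fixed $d\ge5$ and any fixed $K\ge1$,*
$$\delta N^{-\frac12-\frac1{d-2}-o(1)}\le\mathcal M\le\mathcal W\le\delta N^{-\frac12-\frac1{d-1}+o(1)}.$$

*Proof.* The upper bounds are Theorems 4.1 and 4.2. The input distributions in Theorems 5.3 and 5.5 do not depend on $p$, so those bounds can be averaged over a random $p$. ∎

## 6 Feedforward and Residual Networks

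For simplicity, let all weight matrices be $d\times d$ with admissible columns, and omit biases as in [7]. A feed-forward network is $f(X)=W_n\sigma(\cdots\sigma(W_1X))$, where $\sigma$ is $L$-Lipschitz and $\sigma(0)=0$. A residual network $g$ consists of $n$ blocks $X\mapsto W_{i,2}\sigma(W_{i,1}X)+X$ separated by $\sigma=\mathrm{ReLU}$. Quantizing every column with a FUNTF $F$ and a permutation $p$ gives $f_Q$ and $g_Q$.

**Theorem 6.1.** *Let $F$ be any FUNTF, and let all weight matrices have norm at most $\lambda$. The estimates*
$$\|f(X)-f_Q(X)\|\le L^{n-1}\big((\lambda+\epsilon)^n-\lambda^n\big)\|X\|,$$
$$\|g(X)-g_Q(X)\|\le\big((1+(\lambda+\epsilon)^2)^n-(1+\lambda^2)^n\big)\|X\|$$
*hold for all $X$ in each of the following cases.*

1. *The network is fixed, $p$ comes from Algorithm 1, and $\epsilon=C\sqrt{n/\theta}\,\delta d^{3/2}N^{-1/2-\nu}$. Here the estimates hold with probability at least $1-\theta$.*
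2. *We have $d\ge5$, $p$ comes from Theorem 4.2, and $\epsilon=C_d\delta N^{-1/2-\nu}\log^2(2KN)$. Here one permutation works for all networks.*

*Proof.* We have $\|W-Q\|\le\|W-Q\|_F\le\epsilon$ for every weight matrix $W$ and its quantization $Q$. In the first case this follows from Theorem 4.1 and Markov's inequality, and in the second from Theorem 4.2.

The rest is the propagation argument of [7, Section 5]. A linear layer satisfies
$$\|Wy-Qy'\|\le\epsilon\|y\|+(\lambda+\epsilon)\|y-y'\|.$$
For a residual block the two coefficients are $(\lambda+\epsilon)^2-\lambda^2$ and $1+(\lambda+\epsilon)^2$. The unquantized layer and block increase norms by factors of at most $\lambda$ and $1+\lambda^2$. Induction on $n$ gives both estimates. ∎

**Theorem 6.2.** *Let $F$ be the frame of Lemma 5.2, with $K\ge C_0\sqrt d$ and $(K-\frac12)\delta\ge1$. For every depth $n$ and every permutation, there are a ReLU feed-forward network and a unit input $X$ with*
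$$\|f(X)-f_Q(X)\|\ge c\,\delta d^{3/2}N^{-\frac12-\frac1{d-1}}.$$
*The same holds for residual networks. All weight matrices can be taken to have norm at most $\max(1,C\delta d)$.*

*Proof.* Let $\mathbf 1$ be the all-ones vector and $X=\mathbf 1/\sqrt d$. Let the last weight matrix be $x\mathbf 1^T$, with $x$ on the segment of Theorem 5.3. Its quantization is $\bar x\mathbf 1^T$. In the feed-forward case let the other matrices be $I$. In the residual case let $W_{n,1}=I$ and let the other matrices be $0$.

In both cases the output error is $\sqrt d\,x-\alpha\bar x+\zeta$, where $\alpha$ and $\zeta$ do not depend on $x$. For all but finitely many $x$ on the segment no ties occur, and then $\overline{-x}=-\bar x$. So one of $\pm x$ gives error at least $\|\sqrt d\,x-\alpha\bar x\|$.

If $|\alpha|\ge\sqrt d/4$, this is at least $\frac14\sqrt d\,\|\Pi\bar x\|$, and Theorem 5.3 applies. Otherwise choose $\|x\|\ge\delta\sqrt d$. Then $\|\bar x\|\le2\|x\|$, and the error is at least $\delta d/2$. This suffices because $N\ge d$. ∎

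## 7 Conclusions and Future Work

For arbitrary FUNTFs, the factor $N^{-1/d}$ in the estimates of Czaja and Na can be replaced by $N^{-1/2-1/(d-1)}$ by changing only the permutation. With $\frac12\log_2d+O(1)$ bits per coefficient or more, no weight-independent permutation improves this exponent. For $d\ge5$, the rate $1/N$ of harmonic frames is out of reach for such permutations of general frames, whatever the alphabet. Three questions remain.

1. For $K<C_0\sqrt d$, our two exponents differ by $1/((d-1)(d-2))$. What is the exact exponent for one bit?
2. What is the correct logarithmic factor in Theorem 4.2, and does the worst-case rate equal the mean square rate when $d=4$?
3. For higher-order schemes, the state is no longer a function of the set of processed indices. Can such schemes achieve a larger exponent for every FUNTF with the canonical dual?
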